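# The Critical Trust Region Radius for the Average-Reward Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a trust region can be in average-reward reinforcement learning. Zhang and Ross (2021) control a single policy update through $\kappa^\star$, the largest Kemeny constant of any policy. We study how many updates are needed, with exact advantages and tabular policies, and find a sharp threshold. The critical radius has order $(\kappa^\star)^{-2}$ for total variation constraints. It has order $(\kappa^\star)^{-3}$ for KL constraints over policies whose action probabilities are bounded below. Under the threshold, the optimality gaps of all iterates have a polynomially bounded sum. A constant factor above it, we construct an ergodic MDP with $O(\kappa^\star)$ states and actions on which the gap stays at least $1/3$ for $2^{\Omega(\kappa^\star)}$ iterations.

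## 1 Introduction

Trust region methods improve a policy by maximizing a surrogate objective among nearby policies (Schulman et al., 2015). The radius of the neighborhood is usually viewed as a safety parameter. A small radius guards against errors in the surrogate, and a large one makes faster progress. In a discounted tabular problem with exact advantages, the guard can be dropped altogether. An infinite radius gives policy iteration (Howard, 1960), which is polynomial in the effective horizon and the size of the problem (Ye, 2011).

Zhang and Ross (2021) carried this framework over to the average reward. In their improvement bound, Kemeny's constant $\kappa^\star$ replaces the effective horizon, and they recommend larger radii for chains that mix faster. Their bound concerns one step. It leaves open which radii lead to a good policy in reasonable time, and whether $\kappa^\star$ controls that time at all.

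We answer both questions. Our contributions are as follows:

- We prove that small radii give convergence at a rate polynomial in $\kappa^\star$ and the inverse radius. The rate involves no distribution mismatch coefficient.
- We construct an MDP on which every schedule of radii above a constant multiple of the same threshold takes exponential time. Hence the exponents 2 and 3 are exact.
- The construction shows that the one-step bound is not a sufficient guide to the step size. For total variation radii with $(\kappa^\star)^{-2}\ll\delta\ll(\kappa^\star)^{-1}$, that bound certifies that each update barely moves the stationary distribution. Every update is also monotone. The method can nevertheless stall for exponentially many iterations.

## 2 Preliminaries

Consider a finite MDP with states $\mathcal S$, state-dependent action sets of size at most $|\mathcal A|$, transition kernel $P$, and rewards $r\in[0,1]$.

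**Assumption 1 (Ergodic).** Each stationary policy induces an irreducible, aperiodic chain.

**Average reward criterion.** A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, stationary distribution $d_\pi$ (a row vector), and average reward $\rho(\pi)=d_\pi r_\pi$. Its bias $\bar V^\pi$ solves $\bar V^\pi=r_\pi-\rho(\pi)+P_\pi\bar V^\pi$ and is unique up to an additive constant. Its advantage is
$$\bar A^\pi(s,a)=r(s,a)-\rho(\pi)+\sum_{s'}P(s'|s,a)\bar V^\pi(s')-\bar V^\pi(s).$$

**Kemeny's constant.** Let $\tau_{s'}=\min\{t\ge0:s_t=s'\}$. The quantity
$$\kappa^\pi=1+\sum_{s'}d_\pi(s')\,\mathbb E^\pi_s[\tau_{s'}]$$
does not depend on $s$ (Kemeny and Snell, 1960). Set $\kappa^\star=\max_\pi\kappa^\pi$, and let $\kappa$ denote any upper bound on $\kappa^\star$. Lemmas 1 and 3 of Zhang and Ross (2021) state that, for all policies $\pi,\pi'$,
$$\rho(\pi')-\rho(\pi)=\mathbb E_{s\sim d_{\pi'},\,a\sim\pi'}[\bar A^\pi(s,a)],\tag{1}$$
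$$D_{\rm TV}(d_{\pi'}\|d_\pi)\le(\kappa-1)\,\mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi'\|\pi)[s]\big].\tag{2}$$

**Trust region update.** Let $\Pi_\alpha$ be the set of policies that give every action probability at least $\alpha$. From $\pi_0\in\Pi_\alpha$, let $\pi_{k+1}$ be any solution of
$$\max_{\pi\in\Pi_\alpha}\ \mathbb E_{s\sim d_{\pi_k},\,a\sim\pi}[\bar A^{\pi_k}(s,a)]\quad\text{subject to}\quad\mathbb E_{s\sim d_{\pi_k}}\big[D(\pi\|\pi_k)[s]\big]\le\delta_k.\tag{3}$$
We treat two cases.

- **TV:** $D=D_{\rm TV}$ and $\alpha\ge0$. This is the divergence in the improvement theorem of Zhang and Ross. Put $\Lambda=1$.
- **KL:** $D=D_{\rm KL}$ and $\alpha>0$. This is the program that their ATRPO algorithm approximates, with policy class $\Pi_\alpha$. Put $\Lambda=1+\log(1/\alpha)$.

In both cases $D\le\Lambda$ on $\Pi_\alpha$. Let $\rho^\star=\max_{\pi\in\Pi_\alpha}\rho(\pi)$. By (2), this is within $\kappa|\mathcal A|\alpha$ of the unrestricted optimum. We write $d_k,P_k,V_k$ for the stationary distribution, transition matrix and bias of $\pi_k$, and set
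$$\varepsilon_k=\rho^\star-\rho(\pi_k),\qquad\Delta_k=\rho(\pi_{k+1})-\rho(\pi_k),$$
$$g_k(s)=\mathbb E_{a\sim\pi_{k+1}}[\bar A^{\pi_k}(s,a)],\qquad D_k(s)=D(\pi_{k+1}\|\pi_k)[s].$$
Proofs omitted from the main text appear in the appendices.

## 3 Monotonic Improvement Holds at Every Radius

We first record a standard consequence of convex duality. It shows that monotonicity cannot distinguish good radii from bad ones.

**Proposition 1.** *There is a multiplier $\lambda_k\ge0$ such that, at every state $s$, $\pi_{k+1}(\cdot|s)$ maximizes*
$$\sum_ap(a)\bar A^{\pi_k}(s,a)-\lambda_kD\big(p\,\|\,\pi_k(\cdot|s)\big)$$
*over distributions $p\ge\alpha$. If $\lambda_k>0$, the constraint in (3) is tight. Moreover,*
$$g_k\ge\lambda_kD_k\ge0,\qquad\Delta_k=d_{k+1}g_k\ge0.\tag{4}$$

*Proof.* Problem (3) is convex and $\pi_k$ is strictly feasible, so a Lagrange multiplier exists. The Lagrangian separates over states, with positive weights $d_k(s)$. Comparing with $p=\pi_k(\cdot|s)$ and using (1) gives (4). ∎

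## 4 Main Results

### 4.1 Convergence Below the Critical Radius

Kemeny's constant enters our argument through the following maximum principle.

**Lemma 1.** *If $u-P_\pi u\le c$ entrywise for a scalar $c$, then $\max u-d_\pi u\le(\kappa-1)c$. In particular, the bias of any $[0,1]$-valued reward has span at most $\kappa-1$.*

We will need successive stationary distributions to be within $1/(8\kappa)$ of each other. In the KL case, (2) and Pinsker's inequality ensure this only for radii of order $\kappa^{-4}$. The next lemma saves a factor of $\kappa$.

**Lemma 2.** *If $\mathbb E_{s\sim d_\pi}[D_{\rm KL}(\pi'\|\pi)[s]]\le\delta$, then $D_{\rm TV}(d_{\pi'}\|d_\pi)\le3\sqrt{\kappa\delta}$.*

A small improvement also forces a small multiplier, so an update that gains little must be nearly greedy.

**Lemma 3.** *Let $\delta_k=\delta$. Then $\Lambda\lambda_k\le B\Delta_k$, where $B=\kappa/\delta$ in the TV case and $B=2\kappa^2\Lambda^3/\delta^2$ in the KL case.*

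Together these lemmas give our positive result.

**Theorem 1.** *Under Assumption 1, run (3) with a constant radius $\delta>0$. Suppose that $\delta\le1/(8\kappa^2)$ in the TV case, or $\delta\le1/(576\kappa^3)$ in the KL case. Then*
$$\sum_{k=0}^\infty\big(\rho^\star-\rho(\pi_k)\big)\le3B.$$
*In particular, $\rho^\star-\rho(\pi_K)\le3B/(K+1)$ for every $K$.*

The proof compares two speeds. With a suitable normalization, the minimum of the bias error rises by nearly $\varepsilon_k$ per iteration. The maximum rises by only $O(\kappa\varepsilon_k)$ while the stationary distributions keep a common part of mass $1/2$. If the common part lasts about $4\kappa$ iterations, the minimum rises faster than the maximum, which cannot continue for long.

### 4.2 Exponential Time Above the Critical Radius

The restriction on the radius in Theorem 1 can be weakened by at most a constant factor.

**Theorem 2.** *For every sufficiently large $n$ there is an MDP satisfying Assumption 1 with at most $25n$ states, at most $2n+1$ actions per state, rational data with $O(n^2)$ bits per entry, and $\kappa^\star\le90n$, for which the following holds. Consider either*

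- *the TV case, with $0\le\alpha\le4^{-n^2}$ and radii $\delta_k\in[1/n^2,\infty]$, or*
- *the KL case, with $\alpha=4^{-n^2}$ and radii $\delta_k\in[50/n^3,\infty]$.*

*There is an initial policy, independent of the radii, from which every run of (3) satisfies*
$$\rho^\star-\rho(\pi_k)\ge1/3\qquad\text{for all }k\le2^n.$$

The radii may vary with $k$ and may be chosen adaptively. In the KL case $\Lambda=O(n^2)$, so Theorem 1 gives a polynomial bound on this same instance and policy class once the radius is lowered to its threshold. Taking $n=\lfloor\kappa/90\rfloor\ge\kappa/100$ yields the dichotomy.

**Corollary 1.** *For large $\kappa$, consider ergodic MDPs with $\kappa^\star\le\kappa$. Take $\alpha=0$ in the TV case and $\alpha=4^{-\lfloor\kappa/90\rfloor^2}$ in the KL case. The worst-case number of iterations needed to reach a gap below $\varepsilon\le1/3$ is bounded as follows.*

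| Constraint | Radius | Iterations |
|---|---|---|
| TV | $\delta=1/(8\kappa^2)$ | at most $24\kappa^3/\varepsilon$ |
| TV | all $\delta_k\ge10^4/\kappa^2$ | more than $2^{\kappa/100}$ |
| KL | $\delta=1/(576\kappa^3)$ | at most $\mathrm{poly}(\kappa)/\varepsilon$ |
| KL | all $\delta_k\ge5\cdot10^7/\kappa^3$ | more than $2^{\kappa/100}$ |

## 5 The Hard Instance

Three roads of length $n$ form a ring that pays 1 per step. Each road has a ramp that sends the agent backwards, and a loop that uses one ramp has average reward zero. The policy starts on such a loop. The value of the full ring propagates along an unused road at one state per iteration, so it reaches the loop after $n$ iterations.

Meanwhile, an exponentially small reward lures the policy onto the next loop. Moving there requires reversing one decision, at a state of stationary probability about $1/(4n)$. The radii in Theorem 2 allow this within $n$ iterations. A binary counter, operated by the updates themselves, makes each lure slightly better than the last.

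We use rewards in $[-1,1]$; replacing $r$ by $(1+r)/2$ leaves the iterates unchanged. Indices $\ell$ are taken modulo 3, with representatives $0,1,2$. Define
$$x_j=(8n)^{-j}\ \ (1\le j<2n),\qquad x_{2n}=0,\qquad q_j=\frac j{4n},$$
$$\sigma=x_{2n-1},\qquad\zeta=\frac\sigma{4n^2},\qquad\eta=2^{-n^2},\qquad\mu=\frac{\eta\sigma}2.$$
Sections 5.1 and 5.2 define an MDP that we call the *skeleton*. Section 5.3 perturbs it.

### 5.1 Roads and Ramps

Road $\ell$ has states $(\ell,0),\dots,(\ell,n-1)$. Its first state is the *junction* $J_\ell=(\ell,0)$, and we identify $(\ell,n)$ with $J_{\ell-1}$. Ramp $\ell$ has states $[\ell,1],\dots,[\ell,3n-1]$, and we identify $[\ell,3n]$ with $J_{\ell+1}$.

- At $(\ell,i)$, action **go** moves to $(\ell,i+1)$ and action **exit** moves to $[\ell,i+1]$. Both pay 1.
- At $[\ell,i]$, the only action moves to $[\ell,i+1]$. It pays $1$ if $i<n$ and $-1$ otherwise.

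Thus driving the whole road from $J_\ell$ takes $n$ steps and pays $n$. Exiting anywhere on it makes the trip from $J_\ell$ to $J_{\ell+1}$ take $3n$ steps and pay $-n$.

### 5.2 The Counter

We use three layers of NOR gates. The inputs of layer $\ell$ lie in layer $\ell-1$, and a gate with no inputs outputs 1. For each $0\le j<n$, the gates are:

- **Layer 1:** $Y_j=\mathrm{NOR}(\bar Y_j)$, $\ \bar Y_j=\mathrm{NOR}(Y_j)$, $\ C_j=\mathrm{NOR}(\bar Y_0,\dots,\bar Y_{j-1})$.
- **Layer 2:** $\bar Y_j=\mathrm{NOR}(Y_j)$, $\ T_j^{00}=\mathrm{NOR}(Y_j,C_j)$, $\ T_j^{10}=\mathrm{NOR}(\bar Y_j,C_j)$, $\ T_j^{01}=\mathrm{NOR}(Y_j,\bar Y_0,\dots,\bar Y_{j-1})$, $\ T_j^{11}=\mathrm{NOR}(\bar Y_0,\dots,\bar Y_j)$.
- **Layer 0:** $Y_j=\mathrm{NOR}(T_j^{00},T_j^{11})$, $\ \bar Y_j=\mathrm{NOR}(T_j^{01},T_j^{10})$.

At stage 0, layer 0 holds $Y_j=0$ and $\bar Y_j=1$. At stage $e\ge1$, layer $e$ is evaluated from layer $e-1$. The gate $C_j$ computes the carry into position $j$, and $T_j^{ab}$ indicates that bit $j$ is $a$ and its carry is $b$. Hence at stage $e<3\cdot2^n$, the gates $\bar Y_j$ of layer $e$ hold the complemented bits of $\lfloor e/3\rfloor$.

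Each gate of layer $\ell$ is a state with actions $0,\dots,2n$.

- **Action 0** pays $-1+\zeta$. It moves to $J_\ell$ with probability $1-1/(2n)$, to each input gate with probability $1/(2n^2)$, and to $J_{\ell-1}$ otherwise.
- **Action $j\ge1$** pays $-(1-q_j)x_j$. It stays at the gate with probability $q_j$ and moves to $J_\ell$ otherwise.

The actions $j\ge1$ form a timer. A gate that has chosen action 0 will pass through them in order, which preserves its bit for $2n$ iterations.

Layer $\ell$ also has *registers* $R_{\ell,0},\dots,R_{\ell,n-1}$. At $R_{\ell,j}$, action 0 pays 0 and moves to $J_\ell$. Action 1 pays $\sigma/2$ and moves to the gate $\bar Y_j$ of layer $\ell$.

In total there are fewer than $12n$ road and ramp states, $10n$ gates, and $3n$ registers.

### 5.3 The Perturbation

The hard instance is obtained from the skeleton by three changes.

1. The last step of the ramp that ends at $J_\ell$ is diverted to $R_{\ell,j}$ with probability $3\cdot2^j\eta$, for each $j$. Its reward is increased by $\ell\mu$.
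2. For $i\ge1$, the action exit at $(\ell,i)$ is diverted to $(\ell-1,1)$ with probability $\mu/n$. Its reward is decreased by $(2n+2i)\mu/n$.
3. Every transition is replaced, with probability $\eta^2$, by a jump to a uniformly random state.

The third change ensures Assumption 1.

**Lemma 4.** *For large $n$, the hard instance has $\kappa^\star\le90n$.*

### 5.4 The Sequence of Policies

We say that a policy *plays* $a$ at a state if every other action there has probability exactly $\alpha$. Write $k=(e-1)n+t$, with *epoch* $e\ge1$ and $0\le t<n$. Consider the following conditions on $\pi_k$.

- **(I1)** Road $e$ plays go everywhere. Road $e+1$ plays exit at positions $i<n-t$ and go elsewhere. Road $e-1$ plays go at all positions $i\ge1$.
- **(I2)** If $t=n-1$, then $J_{e-1}$ plays exit.
- **(I3)** Gates of layer $e$ whose bit at stage $e$ is 1 play action $t$. Gates of layer $e-1$ whose bit at stage $e-1$ is 1 play action $n+t$. If $t\ge1$, gates of layer $e+1$ whose bit at stage $e+1$ is 1 play action 0. All other gates play action $2n$.
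- **(I4)** Register $R_{e-1,j}$ plays bit $j$ of $\lfloor(e-1)/3\rfloor$. If $t\ge1$, register $R_{e,j}$ plays bit $j$ of $\lfloor e/3\rfloor$.

Let $\pi_0\in\Pi_\alpha$ be any policy satisfying these conditions for $e=1$ and $t=0$.

**Proposition 2.** *Under the hypotheses of Theorem 2, conditions (I1)–(I4) hold throughout all epochs $e\le2^n$.*

Under (I1), the agent is almost always on a loop of average reward zero, whereas the ring earns 1. Theorem 2 follows from this, as shown in Appendix B.3.

## 6 Related Work

Dai and Gluzman (2021) and Ma et al. (2021) refine the one-step bound of Zhang and Ross (2021). For exponential-weights updates with small steps, guarantees under uniform mixing go back to Even-Dar et al. (2009). Arda and Eryilmaz (2026) prove a linear rate for average-reward policy mirror descent, governed by the mismatch between the optimal and current stationary distributions. That mismatch is exponential on our instance. Their matching lower bound repairs one state per iteration, while ours lasts exponentially long in the number of states. These analyses prescribe step sizes. In (3), the step size $1/\lambda_k$ is determined by the radius and can be arbitrarily large.

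Exponential lower bounds for unconstrained average-reward policy iteration are due to Fearnley (2010) and, for deterministic MDPs, Zhong and Ye (2026). Those instances are not ergodic and involve no trust region. Theorem 2 holds with a Kemeny constant linear in the number of states and with radii tending to zero at the critical rate. Akian and Gaubert (2013) show that policy iteration is strongly polynomial when one state is reached quickly under all policies. In our example each policy has such a state, but the state depends on the policy.

Several ingredients have precedents. The roads resemble the deceleration lanes of Friedmann (2009) and Fearnley (2010). Driving a Boolean circuit by a clock inside policy iteration is due to Fearnley and Savani (2015). The timer rests on the view of policy iteration as Newton's method (Puterman and Brumelle, 1979), and Dekker (1987) showed that ties can prevent the policies from converging. Lemma 1 is a classical hitting-time argument; close versions appear in Ortner (2024) and Zurek and Chen (2026). Lemma 2 uses a standard change-of-measure inequality.

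## 7 Conclusion

For the average reward, the trust region matters even when advantages are exact and every update is safe. Its role is to keep the stationary distribution from being replaced within about $\kappa^\star$ iterations. This gives critical radii of order $(\kappa^\star)^{-2}$ in total variation and $(\kappa^\star)^{-3}$ in KL divergence.

Our results concern exact solutions of (3), and the KL results use a lower bound on action probabilities. We make no claim about the sampled, linearized version of ATRPO, or about optimality of the polynomial rates in Theorem 1.

# Supplementary Materials

## A Proofs for Section 4.1

### A.1 Proof of Lemma 1

Averaging the hypothesis under $d_\pi$ shows that $c\ge0$. The process $u(s_t)+ct$ is a submartingale with bounded increments. Stopping it at $\tau_{s'}$ gives $u(s)-u(s')\le c\,\mathbb E_s[\tau_{s'}]$. Take $s$ to be a maximizer of $u$ and average over $s'\sim d_\pi$.

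If $u$ is the bias of a $[0,1]$-valued reward with mean $\rho$, then $-\rho\le u-P_\pi u\le1-\rho$. Apply the first claim to $u$ and to $-u$, and add the results. ∎

### A.2 Proof of Lemma 2

We may assume $z:=\sqrt{\kappa\delta}\in(0,1/3]$. Write $P,d$ and $P',d'$ for the transition matrices and stationary distributions of $\pi$ and $\pi'$. Fix $U\subseteq\mathcal S$, and let $h$ solve $h-P'h=\mathbf 1_U-d'(U)$. By Lemma 1 we can shift $h$ so that $|h|\le\kappa/2$. Since $dP=d$,
$$|d'(U)-d(U)|=|d(P'-P)h|\le w:=\mathbb E_d\big|(P'-P)h\big|.$$

Let $\mathrm{Var}(s)$ be the variance of $h$ under $P(\cdot|s)$. For the stationary chain of $\pi$,
$$\mathbb E_d[\mathrm{Var}]\le\mathbb E\big[(h(s_1)-h(s_0))^2\big]=2\,\mathbb E_d[h\,(h-Ph)]\le\kappa(1+w).$$
The last step uses $h-Ph=\mathbf 1_U-d'(U)+(P'-P)h$.

Let $\beta=\sqrt{\delta/\kappa}\le1/\kappa$. Apply the Donsker–Varadhan inequality to $\pm\beta(h-Ph(s))$, using $e^x\le1+x+x^2$ for $|x|\le1$. Together with data processing, this gives
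$$\beta\,|(P'-P)h|(s)\le D_{\rm KL}(\pi'\|\pi)[s]+\beta^2\,\mathrm{Var}(s).$$
Averaging under $d$ yields $w\le z+z(1+w)$, so $w\le3z$. ∎

### A.3 Proof of Lemma 3

Assume $\lambda_k>0$, so that $d_kD_k=\delta$. Let $T(s)=D_{\rm TV}(\pi_{k+1}\|\pi_k)[s]\in[0,1]$. Applying (2) with the two policies exchanged gives
$$d_kT\le d_{k+1}T+D_{\rm TV}(d_k\|d_{k+1})\le\kappa\,d_{k+1}T.$$
By (4), $\Delta_k\ge\lambda_k\,d_{k+1}D_k$. In the TV case $D_k=T$, and the claim follows.

In the KL case, any distributions $p,q\ge\alpha$ satisfy
$$D_{\rm KL}(p\|q)\le\sum_a(p_a-q_a)\log(p_a/q_a)\le2\Lambda D_{\rm TV}(p\|q).$$
Thus $d_kT\ge\delta/(2\Lambda)$. Pinsker's and Jensen's inequalities give $d_{k+1}D_k\ge2(d_{k+1}T)^2\ge\delta^2/(2\kappa^2\Lambda^2)$, as required. ∎

### A.4 Proof of Theorem 1

Let $\pi^\star$ be optimal in $\Pi_\alpha$, with bias $V^\star$. Every $\pi\in\Pi_\alpha$ satisfies $r_\pi+P_\pi V^\star\le\rho^\star+V^\star$. Otherwise, changing $\pi^\star$ at one state would improve it, by (1) and Assumption 1.

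Choose the additive constants of the biases successively so that $u_k:=V_{k+1}-V_k$ has minimum zero. Put $f_k=V_k-V^\star$, $M_k=\max f_k$, and $H=\kappa-1$. The Bellman equations give
$$f_k-P_kf_k\le\varepsilon_k,\qquad u_k-P_{k+1}u_k=g_k-\Delta_k\ge-\Delta_k.$$
Apply Lemma 1 to $f_k$ and $-u_k$, and use $u_k\ge0$. We obtain
$$M_k-d_kf_k\le H\varepsilon_k,\qquad d_{k+1}u_k\le H\Delta_k,\qquad u_k\ge g_k-\Delta_k.\tag{5}$$

**The minimum rises quickly.** Comparing with $\pi^\star$ in Proposition 1 and using Lemma 3,
$$g_k\ge\mathbb E_{a\sim\pi^\star}[\bar A^{\pi_k}(\cdot,a)]-\Lambda\lambda_k\ge\varepsilon_k+P_{\pi^\star}f_k-f_k-B\Delta_k.$$
By (5), $f_{k+1}=f_k+u_k\ge P_{\pi^\star}f_k+\varepsilon_k-(B+1)\Delta_k$. Write $\Sigma_K=\sum_{k<K}\varepsilon_k$. Since $\sum_k\Delta_k\le1$,
$$\min f_K\ge\min f_0+\Sigma_K-(B+1).\tag{6}$$

**The maximum rises slowly.** By (2) or Lemma 2, the hypothesis on $\delta$ gives $D_{\rm TV}(d_{j+1}\|d_j)\le1/(8\kappa)$ for every $j$. Let $m=\lfloor4\kappa\rfloor\ge4H$. The measure $\omega(s)=\min_{k<j\le k+m}d_j(s)$ then has mass at least $1/2$. At every state,
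$$M_{k+m}-M_k\le\big(M_{k+m}-f_{k+m}(s)\big)+\sum_{j=k}^{k+m-1}u_j(s).$$
All terms on the right are nonnegative. Integrating against $\omega$ and using (5),
$$M_{k+m}-M_k\le2H\Big(\varepsilon_{k+m}+\sum_{j=k}^{k+m-1}\Delta_j\Big)=2H\varepsilon_k.$$
Let $K$ be a multiple of $m$. The gaps are nonincreasing and at most 1, so summing over consecutive windows gives
$$M_K-M_0\le2H+\frac{2H}m\Sigma_K\le2H+\frac12\Sigma_K.\tag{7}$$

By Lemma 1, $f_0$ has span at most $2H$. Combining (6), (7) and $\min f_K\le M_K$ gives $\Sigma_K\le8\kappa+2B$. In both cases $B\ge8\kappa$, so $\Sigma_K\le3B$. Let $K\to\infty$. The last-iterate bound follows from monotonicity. ∎

## B Proofs for Sections 4.2 and 5

We write $\tilde O(x)$ for a quantity bounded in absolute value by $2^{Cn\log n}x$, where $C$ is an absolute constant. The numbers $2^n$, $1/\zeta$, $\Lambda$ and $1/\delta_k$ are all $\tilde O(1)$. For large $n$, therefore, $\tilde O(\eta)$ is negligible compared with $\zeta$ and $\delta_k$, and $\tilde O(\eta^2)$ is negligible compared with $\mu/n$. A superscript 0 refers to the skeleton.

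### B.1 Proof of Lemma 4

Fix any policy in the skeleton. From $J_\ell$, the next junction visited is $J_{\ell-1}$ or $J_{\ell+1}$. Draw an arrow from $J_\ell$ to one of these that has probability at least $1/2$. The three arrows have no self-loops, so they contain exactly one cycle. Let $o$ be a junction on that cycle.

From either other junction, the arrows lead to $o$ in at most two moves, without repetition. The chain follows them with probability at least $1/4$. Hence each other junction is visited at most four times in expectation before $\tau_o$.

For $s,s'\ne o$, let $G^0(s,s')$ be the expected number of visits to $s'$ before $\tau_o$, starting from $s$. A state on road or ramp $\ell$ can be revisited only through $J_\ell$, so it has $G^0(s,s)\le5$. Gates and registers have $G^0(s,s)\le2$. Indeed, a gate moves to a junction with probability at least $1/2$, and the skeleton never returns from the junctions to the counter. Thus
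$$\|G^0\|_\infty\le\operatorname{trace}G^0\le5\cdot12n+2\cdot13n=86n.$$

The transition matrix of the hard instance differs from that of the skeleton by $\tilde O(\eta)$. A Neumann series shows that the corresponding matrix satisfies $G=G^0+\tilde O(\eta)$. An irreducible chain obeys
$$G(s,s)=d_\pi(s)\big(\mathbb E_s[\tau_o]+\mathbb E_o[\tau_s]\big)$$
(Aldous and Fill, 2002, Chapter 2). Therefore $\kappa^\pi\le1+\operatorname{trace}G\le90n$. ∎

The same argument gives a perturbation estimate. Away from $o$, we have $d_\pi/d_\pi(o)=P_\pi(o,\cdot)G$ and $\bar V^\pi-\bar V^\pi(o)=G(r_\pi-\rho(\pi))$. Consequently:

**(P)** If $\pi$ and $\hat\pi$ differ by $\tilde O(\eta)$, then the stationary distribution, average reward, bias differences and advantages of $\pi$ in the hard instance are within $\tilde O(\eta)$ of those of $\hat\pi$ in the skeleton.

### B.2 Proof of Proposition 2

We use induction on $k$. Assume (I1)–(I4) through iteration $k=(e-1)n+t$. Let $\hat\pi$ be obtained from $\pi_k$ by choosing $a$ with probability one wherever $\pi_k$ plays $a$. Let $V^0$ be its bias in the skeleton. An action *leads by* $c$ if its advantage exceeds every other advantage at that state by at least $c$.

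**Step 1: The roads in the skeleton.** From $J_{e-1}$, the policy $\hat\pi$ follows one of two loops: road $e-1$ and then ramp $e+1$, or ramp $e-1$ and then road $e$. Each has length $4n$ and total reward zero. All states outside these loops are transient. Thus the average reward is zero, $J_{e-1}$ has stationary probability $1/(4n)$, and we may normalize
$$V^0(J_{e-1})=0,\qquad V^0(J_e)=n,\qquad V^0(J_{e+1})=-n.\tag{8}$$

At $(\ell,i)$, exiting is worth $(n-i)-2n+V^0(J_{\ell+1})$. Driving to the end of the road is worth $(n-i)+V^0(J_{\ell-1})$. Exiting at any later position has the same value as exiting now. By (8) and (I1):

- On road $e$, go leads by $3n$.
- On road $e+1$, go leads by $3n$ at positions $i\ge n-t-1$. At smaller positions the actions tie.
- On road $e-1$, the actions tie everywhere.

Position $n-t-1$ of road $e+1$ is transient. For $t<n-1$ this holds because $J_{e+1}$ exits, and for $t=n-1$ it follows from (I2). Hence **no recurrent state of the skeleton has a positive advantage**.

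**Step 2: The counter in the skeleton.** For a gate or register $s$ in layer $\ell$, let $v(s)=V^0(s)-V^0(J_\ell)$. We also measure action values relative to $V^0(J_\ell)$. A gate playing $j\ge1$ has $v=-x_j$. By (8), action 0 at a gate is worth
$$\zeta+\frac1{2n^2}\sum_{\text{inputs }s'}v(s')-\begin{cases}0&\text{in layer }e+1,\\3/2&\text{in layers }e\text{ and }e-1.\end{cases}\tag{9}$$
Each gate has at most $n$ inputs. Taking the maximum of $|v|$ over all gates therefore shows that $|v|\le2$ at gates. In layers $e$ and $e-1$, action 0 is then worth between $-2$ and $-1.4$.

At a gate with $v=-x$, action $j\ge1$ is worth $-c_j(x)$, where $c_j(x)=(1-q_j)x_j+q_jx$. Suppose that $x=x_{j-1}$ for some $2\le j\le2n$, or that $j=1$ and $x\ge1$. Then
$$c_j(x)\le\Big(q_j+\frac1{8n}\Big)x\le0.6x,$$
$$c_i(x)\ge\Big(q_j+\frac1{4n}\Big)x\quad(i>j),\qquad c_i(x)\ge x\quad(1\le i<j).$$
So $j$ is the best timer action, by at least $\sigma/(8n)$. If $x=0$, action $2n$ is the best timer action, by at least $\sigma/2$.

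In layers $e$ and $e-1$, the best timer action is worth at least $-1.2$, so it also beats action 0. A gate in these layers that plays $j<2n$ thus has $j+1$ as its best action. A gate that plays $2n$ has $2n$ as its best action.

By (I3), gates in layers $e$ and $e-1$ have $v=0$ if their bit is 0, and $v\le-\sigma$ if it is 1. Now consider a gate of layer $e+1$.

- If all its inputs have bit 0, action 0 is worth $\zeta$ by (9). The gate has $v\in\{0,\zeta\}$, so every timer action is worth at most $\zeta/2$.
- Otherwise, action 0 is worth at most $\zeta-\sigma/(2n^2)=-\zeta$. The gate plays $2n$, which is worth zero and remains best.

At a register in layer $e$ or $e-1$, action 0 is worth zero. Action 1 is worth $\sigma/2$ if the corresponding counter bit is 1, and at most $-\sigma/2$ if it is 0.

In summary, **every action prescribed by (I3) and (I4) for iteration $k+1$ leads by at least $\zeta/2$ in the skeleton**. This includes $t=n-1$, when the layers change roles.

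**Step 3: Breaking the ties.** By (P), the true action values satisfy
$$r(s,a)+\sum_{s'}P(s'|s,a)V_k(s')=r^0(s,a)+\phi(s,a)+\sum_{s'}P^0(s'|s,a)V_k(s')+\tilde O(\eta^2).\tag{10}$$
Here $\phi=\tilde O(\eta)$ is the effect of changes 1 and 2 of Section 5.3, evaluated with $V^0$. We compute it in the two places where it is nonzero.

On the last step of the ramp ending at $J_\ell$, it equals
$$F_\ell=\ell\mu+3\eta\sum_j2^jv(R_{\ell,j}).$$
Step 2 and (I4) give
$$F_{e-1}=(e-1)\mu,\qquad F_e\le e\mu,\qquad F_e=e\mu\ \text{ if }t\ge1.\tag{11}$$

For exit at $(\ell,i)$, denote it by $b_{\ell,i}$, so that $b_{\ell,0}=0$. For $i\ge1$, the usual destination has $V^0([\ell,i+1])=V^0(J_{\ell+1})-n-i-1$. If road $\ell-1$ plays go at all positions from 1 onward, the diverted destination has $V^0((\ell-1,1))=V^0(J_{\ell+1})+n-1$. In that case
$$b_{\ell,i}=\frac\mu n\big[(2n+i)-(2n+2i)\big]=-\frac{\mu i}n.$$
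This applies to $\ell=e+1$ always, and to $\ell=e-1$ when $t=n-1$. When $t<n-1$, the state $(e+1,1)$ exits and its value is lower by $3n$. Then $b_{e-1,i}=-\mu i/n-3\mu$ for $i\ge1$.

We now compare tied actions by iterating (10) along their two skeleton routes until the routes meet. Since $\alpha\le\eta^2$, the actions not played contribute only $\tilde O(\eta^2)$. In each comparison below, the routes have equal lengths and equal skeleton rewards. The average reward therefore cancels, and only the terms $\phi$ remain.

- On road $e+1$, at a position $i<n-t-1$, the routes meet at $[e+1,i+2]$. The advantage of exit minus that of go is $b_{e+1,i}-b_{e+1,i+1}+\tilde O(\eta^2)=\mu/n+\tilde O(\eta^2)$.
- On road $e-1$, at position $i$, the routes meet on reaching $J_{e-1}$. The difference is $b_{e-1,i}+F_e-F_{e-1}+\tilde O(\eta^2)$.

Using (11), we reach three conclusions in the hard instance.

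- **(a)** Exit is strictly best at positions $i<n-t-1$ of road $e+1$.
- **(b)** At positions $i\ge1$ of road $e-1$, go is strictly best if $t<n-1$, and exit is strictly best if $t=n-1$.
- **(c)** If $t\ge1$, exit is strictly best at $J_{e-1}$.

**Step 4: The update.** Proposition 1 has two consequences. First, a state that already plays its strictly best action keeps it. Second, if an action leads by more than $2\Lambda\lambda_k$, then $\pi_{k+1}$ plays it. The reason is that transferring mass $x$ between two actions changes $D$ by at most $2\Lambda x$.

By (P) and Step 1, every state has either stationary probability $\tilde O(\eta)$ or largest advantage $\tilde O(\eta)$. Hence $d_kg_k=\tilde O(\eta)$. If $\lambda_k>0$, then $\lambda_k\delta_k\le d_kg_k$ by (4). In either case $\lambda_k=\tilde O(\eta)$.

Thus every action that leads by $\zeta/2$ in the skeleton is played by $\pi_{k+1}$. This gives (I3) and (I4) at iteration $k+1$. It also gives go on road $e$, and at positions $i\ge n-t-1$ of road $e+1$.

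If $t<n-1$, conclusions (a) and (b) show that the remaining road states, other than $J_{e-1}$, keep their actions. So (I1) holds at iteration $k+1$.

If $t=n-1$, the recurrent states of the skeleton are $J_{e-1}$, ramp $e-1$ and road $e$. None of them changes, by (I2), (c) and Step 1. The other states contribute $\tilde O(\eta)<\delta_k$ to the constraint, so $\lambda_k=0$. By (b) and (c), all of road $e-1$ now plays exit. Roads $e$ and $e+1$ play go. This is (I1) at the start of epoch $e+1$.

**Step 5: The junction switches in time.** It remains to prove (I2). Consider the $n-2$ updates with $1\le t\le n-2$. Let $p$ and $p'$ be the exit probabilities at $J_{e-1}$ before and after one of them. By (c) and (4), $p'\ge p$.

Call the update *incomplete* if $p'<1-\alpha$. An incomplete update has $\lambda_k>0$, so it exhausts the constraint. By Step 4, no other recurrent state of the skeleton changes. Therefore
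$$\Big(\frac1{4n}+\tilde O(\eta)\Big)D_k(J_{e-1})\ge\delta_k-\tilde O(\eta),$$
and hence $D_k(J_{e-1})\ge2n\delta_k$.

In the TV case, this gives $p'-p\ge2/n$. There are at most $n/2$ incomplete updates.

In the KL case, put $b=100/n^2$. Bounding KL by the $\chi^2$ divergence gives $(p'-p)^2\ge b\,p(1-p)$. We count incomplete updates in two ranges.

- While $p\le1/2$, the quantity $z=2p/b\ge\alpha$ satisfies $z'\ge z+\sqrt z$. After $\lceil\log_2\Lambda\rceil$ updates, $z\ge\alpha^{1/\Lambda}>1/9$. From then on, $\sqrt z$ increases by at least $1/3$ per update. Since $\sqrt z\le n/10$ in this range, at most $0.3n+1$ further updates start in it.
- While $p>1/2$, the quantity $q=1-p$ satisfies $q-q'\ge\sqrt{bq/2}$. Thus $\sqrt q$ decreases by at least $\sqrt{b/8}$ per update. At most $2/\sqrt b=0.2n$ incomplete updates start in this range.

Since $\Lambda=O(n^2)$, both cases have at most $n/2+O(\log n)<n-2$ incomplete updates. Some update therefore reaches $p'=1-\alpha$, and (c) keeps it there. This proves (I2) and completes the induction. ∎

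### B.3 Proof of Theorem 2

The size bounds follow from the construction, and Lemma 4 bounds $\kappa^\star$. By Proposition 2, Step 1 and (P), we have $\rho(\pi_k)=\tilde O(\eta)$ for all $k\le2^n$. A policy in $\Pi_\alpha$ that plays go on every road has average reward $1-\tilde O(\eta)$, again by (P). After rescaling rewards to $[0,1]$, the gap is at least $1/2-\tilde O(\eta)\ge1/3$. ∎
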